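# Consistency of mode estimation via the Wasserstein metric: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fonseca, Junca and Avella estimate the mode of a density by the sample point that maximizes a kernel average over a Wasserstein ball. Their consistency theorem has two items, one on the optimal value and one on the location of the estimator. We prove the second item exactly as stated, for every sample size, bandwidth and radius. The first item is false as stated. We give counterexamples and prove a corrected version, whose extra logarithmic factor is of optimal order. A single application of Bernstein's inequality gives this version and all the convergence rates those authors deduce. A comparison with a compound Poisson variable covers the remaining small bandwidths.

## 1 Introduction

Locating the highest peak of a density is a basic task in clustering, computer vision and econometrics. In several dimensions, it is convenient to search for the peak among the observations only. Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $\mathbb R^d$ with unknown density $f$, and write

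$$J_n:=\max_{i\le n}f(X_i)=f(X_{i^*}),\qquad J^*:=\max_x f(x)=f(x^*).\tag{1}$$

Fonseca, Junca and Avella (FJA below) estimate these values and points by Distributionally Robust Optimization. Their main result, Theorem 5.1, bounds the probability of an error in the value (item 1) and in the location (item 2).

Their proof establishes Chebyshev's inequality at a deterministic point (their Theorem A.1) and then applies it at points selected from the sample (their Corollary A.1.1 and inequality (28)). This step is invalid, and item 1 fails as a result. We therefore cannot prove the whole theorem as printed. We obtain the following.

- We prove item 2 with its original hypotheses and conclusions.
- We disprove item 1 and prove a corrected version under the original hypotheses.
- We derive the corrected item 1, and an exponential improvement of the rate in their Corollary 5.1.1, from one short lemma.

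No worst-case distribution, optimal coupling or regularity of level sets is needed.

### 1.1 Related literature

Kernel estimation of the mode begins with Parzen (1962) and Chernoff (1964). When the Wasserstein radius is zero, the estimator of FJA maximizes a kernel estimate over the sample. That procedure was suggested by Devroye (1979) and studied by Abraham et al. (2003, 2004), the closest earlier work.

The classical route to consistency is uniform convergence, under the condition $nh^d/\log n\to\infty$ on the bandwidth $h$; see Romano (1988) for $d=1$ and the survey of Chacón (2020). Our Lemma A.1 is this standard argument, restricted to the sample points. It is combined with the known Lipschitz bound for Wasserstein balls (Esfahani and Kuhn, 2018).

Item 2 asks for more, since it implies consistency with $nh^d\to\infty$ arbitrarily slowly. We know of no earlier valid proof in this range. We separate points near the mode from distant points by a threshold, as Arias-Castro et al. (2021) do for histograms with larger bins. The tools are classical: exponential tilting, stop-loss comparison with a compound Poisson sum (Müller and Stoyan, 2002), and Poissonization over disjoint cells, as used for scan statistics (Penrose, 2003).

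### 1.2 Outline

Section 2 defines the estimator and compares it with a kernel estimate. Section 3 states the theorem, and Section 3.1 explains the correction. The remaining proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $y_+:=\max\{y,0\}$, and $\widehat{\mathbb P}_n$ is the empirical distribution. We put $\mathcal Q_k:=\mathbb P(J^*-f(X)>k)$. This is nonincreasing in $k$, and $\mathbb P(J^*-J_n>k)=\mathcal Q_k^n$.

## 2 The distributionally robust mode estimator

Throughout, as in Theorem 5.1 of FJA, $K$ is a bounded, $L_d$-Lipschitz probability density on $\mathbb R^d$ with mean zero and identity covariance. For $h>0$, let $f_{h,x}(y):=h^{-d}K((y-x)/h)$.

**Definition 2.1.** *Let $W_2$ be the 2-Wasserstein distance, the infimum of $(\mathbb E\|Z-Z'\|^2)^{1/2}$ over couplings $(Z,Z')$ of two laws. For $\varepsilon\ge0$, put*

$$\widehat J^{(x)}:=\sup_{W_2(\mathbb Q,\widehat{\mathbb P}_n)\le\varepsilon}\int f_{h,x}\,d\mathbb Q,\qquad \widehat J:=\max_{i\le n}\widehat J^{(X_i)}.$$

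*The mode estimator $\widehat X$ is a sample point attaining the maximum, with ties broken arbitrarily.*

We use the abbreviations

$$N:=nh^d,\qquad \eta:=\frac{L_d\varepsilon}{h^{d+1}},\qquad \kappa:=\max\{1,\sup K,\operatorname{Lip}K\},\qquad \hat f(x):=\frac1n\sum_{j\le n}f_{h,x}(X_j).$$

Every coupling satisfies $\mathbb E[f_{h,x}(Z)-f_{h,x}(Z')]\le L_dh^{-d-1}(\mathbb E\|Z-Z'\|^2)^{1/2}$, and $\mathbb Q=\widehat{\mathbb P}_n$ is feasible. Hence

$$\hat f(x)\le\widehat J^{(x)}\le\hat f(x)+\eta\qquad\text{for all }x.\tag{2}$$

This is our only use of optimal transport.

## 3 Consistency

The conditions on the density are those of FJA.

**Assumption 3.1.**

1. *The density $f$ is twice differentiable, and its second partial derivatives are bounded in absolute value by $M_f$.*
2. *For some $K^*>0$, the set $\{f\ge J^*-K^*\}$ is connected and contains no mode or critical point other than $x^*$.*

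From condition 2 we use only that $x^*$ is the unique global maximizer.

**Theorem 3.1.** *Let $\mathcal T:=242(1+J^*)\kappa^{3+d^2/2}$, which depends only on $K$ and $J^*$. The following hold for all $n\ge1$, $h>0$ and $\varepsilon\ge0$.*

1. *Assume condition 1. For $k>0$, put $\overline M_f:=d^2M_f$ and $\mathcal T_{n,k}:=\mathcal T(1+k)\log(3n)$. Then*

$$\mathbb P(|J_n-\widehat J|>k)\le\frac{4h^4\overline M_f^2}{9k^2}+\frac{4\mathcal T_{n,k}}{nh^dk^2}+\frac{4L_d^2\varepsilon^2}{h^{2d+2}k^2},\tag{3}$$

$$\mathbb P(|J^*-\widehat J|>k)\le\mathcal Q_{k/2}^n+\frac{16h^4\overline M_f^2}{9k^2}+\frac{16\mathcal T_{n,k}}{nh^dk^2}+\frac{16L_d^2\varepsilon^2}{h^{2d+2}k^2}.\tag{4}$$

2. *Assume both conditions. For each $t>0$, there are $R_t,D_t>0$, depending only on $t$ and $f$, such that*

$$\mathbb P(\|X_{i^*}-\widehat X\|>t)\le\mathcal Q_{R_t}^n+\mathcal Q_{R_t/4}^n+\frac{36h^4M_f^2}{R_t^2}+\frac{72\mathcal T}{nh^dR_t^2}+\frac{72L_d^2\varepsilon^2}{h^{2d+2}R_t^2},\tag{5}$$

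$$\mathbb P(\|x^*-\widehat X\|>t)\le\mathcal Q_{D_t/2}^n+\frac{9h^4M_f^2}{D_t^2}+\frac{18\mathcal T}{nh^dD_t^2}+\frac{18L_d^2\varepsilon^2}{h^{2d+2}D_t^2}.\tag{6}$$

Inequalities (5) and (6) are (16) and (17) of FJA, whose constants $R_t,D_t$ are also constructed from $t$ and $f$. Their (14) and (15) are (3) and (4) with $M_f,\mathcal T$ in place of $\overline M_f,\mathcal T_{n,k}$.

FJA conclude that, for their choice of $h$ and $\varepsilon$, all four probabilities are $O(n^{-4/(d+4)})$. This conclusion survives the correction in a stronger form.

**Corollary 3.1.1.** *Under the respective hypotheses of Theorem 3.1, fix $k,t>0$ and take $h\asymp n^{-1/(d+4)}$ and $\varepsilon=O(n^{-1+1/(d+4)})$. Each probability in (3)–(6) is then $O(\exp(-cn^{4/(d+4)}))$ for some $c>0$.*

### 3.1 Why the first item needs a correction

When $nh^d$ is much smaller than $\log n$, the maximum of $\hat f$ is attained at an unusually crowded cluster of observations. Its height does not estimate $J^*$, although by item 2 it still lies near $x^*$. The next result shows that none of our three changes to item 1 can be dropped.

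**Proposition 3.1.**

1. *Under Assumption 3.1, if $nh^d\to\infty$ and $nh^d=o(\log n)$, then $\widehat J\to\infty$ in probability, whatever the radii $\varepsilon$. Consequently, (3) and (4) fail if $\log(3n)$ is replaced by any positive sequence that is $o(\log n)$. In particular, (14) and (15) of FJA fail for every constant $\mathcal T$.*
2. *The factor $1+k$ cannot be deleted from (3) or (4).*
3. *For $d\ge2$, the constant $\overline M_f$ in (3) cannot be replaced by $M_f$.*

## A Proofs of the results

We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2) in the following form. If $S$ is a sum of independent variables with values in $[0,\kappa]$ and $\operatorname{Var}S\le\sigma^2$, then for $w>0$,

$$\mathbb P(|S-\mathbb ES|>w)\le2\exp\Big(-\frac{w^2}{2(\sigma^2+\kappa w/3)}\Big).$$

The bounds in the theorem increase with $M_f$, so we take its least admissible value. This is positive, since a density cannot be affine. Put

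$$Y_x:=K\Big(\frac{X-x}h\Big),\qquad S_i:=\sum_{j\ne i}K\Big(\frac{X_j-X_i}h\Big),\qquad \beta:=\frac{d^2M_fh^2}2.$$

Then $N\hat f(X_i)=K(0)+S_i$. Given $X_i=x$, the variable $S_i$ is a sum of $n-1$ independent copies of $Y_x$.

### A.1 Proof of the value bounds and the convergence rate

**Lemma A.1.** *Under condition 1, $f$ tends to zero at infinity. Moreover, $\Delta:=\max_i|\widehat J^{(X_i)}-f(X_i)|$ satisfies, for every $v>0$,*

$$\mathbb P(\Delta>\beta+\eta+v)\le2n\exp\Big(-\frac{Nv^2}{8\kappa(J^*+v)}\Big).$$

*Proof.* Let $f_h(x):=h^{-d}\mathbb EY_x=\int K(z)f(x+hz)\,dz$. Taylor's formula gives

$$|f(x+hz)-f(x)-h\nabla f(x)\cdot z|\le\tfrac12dM_fh^2\|z\|^2,$$

so $|f_h-f|\le\beta$. Being Lipschitz and integrable, $K$ tends to zero at infinity. By dominated convergence so does each $f_h$, and hence so does their uniform limit $f$ as $h\to0$.

By (2), it remains to show that

$$\mathbb P\Big(\max_i|\hat f(X_i)-f_h(X_i)|>v\Big)\le2n\exp\Big(-\frac{Nv^2}{8\kappa(J^*+v)}\Big).\tag{7}$$

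If $Nv<2\kappa$, the right side exceeds one. Otherwise, condition on $X_i=x$. The quantity $N(\hat f(X_i)-f_h(x))$ differs from $S_i-\mathbb ES_i$ by $|K(0)-\mathbb EY_x|\le\kappa\le Nv/2$. Also, $\operatorname{Var}S_i\le n\kappa\,\mathbb EY_x\le\kappa J^*N$. Apply Bernstein's inequality with $w=Nv/2$ and sum over $i$. □

*Proof of Theorem 3.1, item 1.* We may assume that the right side of (3) is less than one. Then $(4\beta/3)^2+(2\eta)^2<k^2$, and Cauchy–Schwarz gives $\beta+\eta\le\sqrt{13}\,k/4<10k/11$. Since $|J_n-\widehat J|\le\Delta$, Lemma A.1 with $v=k/11$ yields

$$\mathbb P(|J_n-\widehat J|>k)\le\min\{1,e^{\ell-y}\},\qquad \ell:=\log(3n),\quad y:=\frac{Nk^2}{4\mathcal T(1+k)}.$$

This minimum is at most $\ell/y$, because $\ell\ge1$ and $ye^{-y}$ decreases on $[1,\infty)$. That proves (3). For (4), apply (3) at $k/2$ and add $\mathbb P(J^*-J_n>k/2)=\mathcal Q_{k/2}^n$. □

Now assume condition 2 as well, and fix $t>0$. From here on, $c$ and $C$ denote positive constants depending only on $t$ and $f$, including its dimension. Since $f$ is continuous, tends to zero at infinity and has a unique maximizer,

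$$a:=\sup\{f(x):\|x-x^*\|\ge t/2\}<J^*.$$

Divide this gap into nine equal steps:

$$\delta:=(J^*-a)/9,\qquad a_j:=a+j\delta.$$

Outside an event of probability $\mathcal Q_\delta^n$, where $\mathcal Q_\delta<1$, we have $J_n\ge a_8$. If also $\Delta\le3\delta$, then $f(\widehat X)\ge J_n-2\Delta>a$. Therefore

$$\mathbb P(\|X_{i^*}-x^*\|\ge t/2)\le\mathcal Q_\delta^n,\tag{8}$$

$$\mathbb P(\|\widehat X-x^*\|\ge t/2)\le\mathcal Q_\delta^n+2ne^{-cN/\kappa}\qquad\text{if }\beta,\eta\le\delta.\tag{9}$$

*Proof of Corollary 3.1.1.* Here $\beta,\eta\to0$ and $N\asymp n^{4/(d+4)}$. For the values, use Lemma A.1 with $v=k/4$, together with $\mathcal Q_{k/2}<1$. For the locations, use (8) and (9). □

### A.2 Proof of the location bounds for every bandwidth

The only remaining obstacle is the factor $n$ in (9). We remove it by comparing the sums $S_i$, both near and far from $x^*$, with one compound Poisson variable.

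Choose $u>0$ so that the set $A:=\{K>u\}$ and its mass $\mu:=\int_AK$ satisfy

$$J^*(1-\mu)\le\delta\mu.\tag{10}$$

In particular, $\mu\ge1/2$. Since $1-\mu\le u(2b)^d+d/b^2$ for every $b>0$, we can choose $u$ depending only on $t$ and $f$.

If $z\in A$, then $K\ge u/2$ on the ball of radius $u/(2\kappa)$ around $z$. Hence $d=\int\|y\|^2K(y)\,dy\ge c\kappa^{-d}\|z\|^2$. Thus $A$ lies in the open ball of radius $\rho:=C\kappa^{d/2}\ge1$ around the origin.

Choose a cube $B$ centered at $x^*$, of side $r\le t$ depending only on $t$ and $f$, on which $f\ge a_8$. It contains

$$m:=\lfloor r/(3\rho h)\rfloor^d$$

disjoint open cubes of side $3\rho h$, which we call cells.

Finally, take a Poisson process of unit intensity on $A\times(0,\infty)$, and let $V_\lambda$ be the sum of $K(z)$ over its points $(z,\tau)$ with $\tau\le\lambda$. Then $(V_\lambda)_{\lambda\ge0}$ is a compound Poisson process with jumps at most $\kappa$. The variable $V_\lambda$ has mean $\lambda\mu$ and variance at most $\lambda\kappa$. Write $V:=V_{a_6N}$.

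The first lemma says that the cells provide $m$ independent chances to reach a level $s$.

**Lemma A.2.** *If $m\ge1$ and $N\ge1/\delta$, then for every $s$,*

$$\mathbb P\big(\max_iS_i<s\big)\le C/n+\exp\big(-\tfrac m2\,\mathbb P(V\ge s)\big).$$

*Proof.* Extend the sample to an infinite sequence, and let $\nu$ be an independent Poisson variable with mean $na_7/a_8$. By Chebyshev's inequality, $\mathbb P(\nu>n)\le C/n$. The points $X_1,\dots,X_\nu$ form a Poisson process whose intensity is at least $na_7$ on $B$. Independent coloring (Kingman, 1993, Chapter 5) extracts from it two independent Poisson processes on $B$: red points of intensity $n\delta$ and blue points of intensity $na_6$.

In each cell, consider the concentric cube of side $\rho h$. It contains a red point with probability at least $1-e^{-\delta N}\ge1/2$. If so, let $x$ be the lexicographically first one. The set $x+hA$ lies in the cell. Given the red points, the sum of $K((y-x)/h)$ over blue points $y\in x+hA$ has the law of $V$.

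Thus the cells independently produce a sum of at least $s$, each with probability at least $\frac12\mathbb P(V\ge s)$. If one does and $\nu\le n$, then $\max_iS_i\ge s$. □

The second lemma says that a distant point is exponentially less likely to come close to the same level, however high that level is.

**Lemma A.3.** *If $m\ge1$, $N\ge\kappa$, $\|x-x^*\|>t$ and $s\ge a_4N$, then*

$$\mathbb P(S_i\ge s-\delta N\mid X_i=x)\le Ce^{-cN/\kappa}\,\mathbb P(V>s).$$

*Proof.* Let $\varphi$ be convex and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. Since $\varphi(y)/y$ is nondecreasing,

$$\int_{A^c}\varphi(K)\le(1-\mu)\frac{\varphi(u)}u\le\frac{1-\mu}\mu\int_A\varphi(K).$$

As $m\ge1$, we have $\rho h\le t/3$, so $f\le a$ on $x+hA$. Together with (10), this gives

$$\mathbb E\varphi(Y_x)\le h^d\Big(a\int_A\varphi(K)+J^*\int_{A^c}\varphi(K)\Big)\le a_1h^d\int_A\varphi(K).\tag{11}$$

*Tilting.* Define $\theta=c/\kappa$ by $e^{\theta\kappa}=a_2/a_1$. By (11) with $\varphi(y)=y$,

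$$1\le\mathbb Ee^{\theta Y_x}\le1+\theta e^{\theta\kappa}\,\mathbb EY_x\le e^{\theta a_2h^d}.$$

Let $\widetilde Y$ have density $e^{\theta y}/\mathbb Ee^{\theta Y_x}\le a_2/a_1$ with respect to the law of $Y_x$. Let $\widetilde S$ be a sum of $n-1$ independent copies of $\widetilde Y$. Since $s-\delta N\ge a_3N$, a change of measure and Markov's inequality give

$$\mathbb P(S_i\ge s-\delta N\mid X_i=x)\le e^{-\theta\delta N}\,\mathbb P(\widetilde S\ge s-\delta N)\le\frac{e^{-\theta\delta N}}{\delta N}\,\mathbb E(\widetilde S+2\delta N-s)_+.\tag{12}$$

*Comparison.* For every $\varphi$ as above,

$$\mathbb E\varphi(\widetilde Y)\le a_2h^d\int_A\varphi(K)\le\mathbb E\varphi(V_{a_2h^d}).$$

The first inequality follows from (11). For the second, the middle term is the expected sum of $\varphi$ over the jumps of $V_{a_2h^d}$, and $\varphi$ is superadditive.

Using $\varphi(y)=(y+w)_+-w_+$ with $w\in\mathbb R$, replace the summands of $\widetilde S$ one at a time by independent copies of $V_{a_2h^d}$. After adding an $n$-th copy, we obtain the first inequality in

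$$\mathbb E(\widetilde S+2\delta N-s)_+\le\mathbb E(V_{a_2N}+2\delta N-s)_+\le\mathbb E(V-s)_+\le(\kappa+J^*N)\,\mathbb P(V>s).$$

The second is Jensen's inequality, since the independent increment $V-V_{a_2N}$ has mean $4\delta N\mu\ge2\delta N$. For the third, stop $V_\lambda$ when it first exceeds $s$. It overshoots by at most $\kappa$, and by the strong Markov property its remaining increment up to time $a_6N$ has conditional mean at most $J^*N$. Substituting in (12) and using $N\ge\kappa$ completes the proof. □

*Proof of Theorem 3.1, item 2.* We claim that, for some $C_1=C_1(t,f)$,

$$\mathbb P(\|\widehat X-x^*\|>t)\le C_1\mathcal T/N\qquad\text{whenever }h\le1\text{ and }\beta,\eta\le\delta.\tag{13}$$

By enlarging $C_1$, we may assume $N\ge\kappa\max\{1,1/\delta,2J^*/\delta^2\}$. It suffices to bound the probability by

$$C/n+C\rho^dN^2e^{-cN/\kappa}.\tag{14}$$

Indeed, $N\le n$, so (14) is at most $C\rho^d\kappa^3/N\le C\mathcal T/N$.

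If $m\le2N$, then $h^{-d}\le C\rho^dN$, so $n\le C\rho^dN^2$. In this case (9) already gives (14).

If $m>2N$, choose a quantile $s$ with

$$\mathbb P(V>s)\le N/m\le\mathbb P(V\ge s).$$

By (10), $\mathbb EV\ge a_5N$. Chebyshev's inequality then gives $\mathbb P(V\le a_4N)\le\kappa J^*/(\delta^2N)\le1/2$. Since $N/m<1/2$, it follows that $s>a_4N$.

By (2), the index $\hat\imath$ of $\widehat X$ satisfies $S_{\hat\imath}\ge\max_iS_i-\delta N$. So if $\|\widehat X-x^*\|>t$, either $\max_iS_i<s$, or some $X_i$ at distance more than $t$ from $x^*$ has $S_i\ge s-\delta N$. By Lemmas A.2 and A.3, the total probability is at most

$$C/n+e^{-N/2}+Ce^{-cN/\kappa}\,nN/m.$$

As $m\ge(r/(6\rho h))^d$, we have $n/m\le C\rho^dN$. This gives (14) and proves the claim.

Now put $D_t:=\min\{\delta/d^2,M_f,C_1^{-1/2}\}$. If $h>1$, $\beta>\delta$ or $\eta>\delta$, the right side of (6) exceeds one. Otherwise (6) follows from (13).

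Finally, put $R_t:=\min\{\delta,D_{t/2}\}$. By the triangle inequality, (5) follows by adding (8) to (6) applied at $t/2$. □

### A.3 Proof of Proposition 3.1

*Proof.* 1. Fix $t,w>0$ and use the notation of Section A.2. We have $p:=\mathbb P(V_{a_6}\ge2w)>0$. Considering $\lfloor N\rfloor\ge N/2$ independent increments gives

$$\mathbb P(V\ge wN)\ge p^N=n^{-o(1)}.$$

On the other hand, $m\asymp n/N=n^{1-o(1)}$. Since $\widehat J\ge\max_iS_i/N$ by (2), Lemma A.2 shows that $\mathbb P(\widehat J<w)\to0$.

Now replace $\log(3n)$ by $\ell_n=o(\log n)$. Fix $k$, take $\varepsilon=0$, and choose $h$ so that $N=\sqrt{(1+\ell_n)\log n}$. The left sides of (3) and (4) tend to one, while the right sides tend to zero.

2. Let $f$ and $K$ be standard Gaussian densities. Take $n=1$, $\varepsilon=0$ and $k=K(0)/(2h^d)$, so that $\widehat J=2k$. For small $h$, both left sides equal one and $\mathcal Q_{k/2}=0$. Without the factor $1+k$, both right sides are $O(h^d)$.

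3. For the same $f$ and $K$, we have $M_f=J^*$ and

$$\max f_h=J^*(1+h^2)^{-d/2}=J^*-\tfrac12dM_fh^2+O(h^4).$$

Take $\varepsilon=0$ and $k=2dM_fh^2/5$, and fix $h$ so small that $J^*-\max f_h>k$. As $n\to\infty$, we have $J_n\to J^*$ in probability, and (7) gives $\widehat J\le\max f_h+o_{\mathbb P}(1)$. The left side of (3) therefore tends to one. With $M_f$ in place of $\overline M_f$, the right side tends to $25/(9d^2)<1$. □

## References

C. Abraham, G. Biau, and B. Cadre. Simple estimation of the mode of a multivariate density. *Canadian Journal of Statistics*, 31(1):23–34, 2003.

C. Abraham, G. Biau, and B. Cadre. On the asymptotic properties of a simple estimate of the mode. *ESAIM: Probability and Statistics*, 8:1–11, 2004.

E. Arias-Castro, W. Qiao, and L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *arXiv:2104.07870*, 2021.

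S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. E. Chacón. The modal age of statistics. *International Statistical Review*, 88(1):122–141, 2020.

H. Chernoff. Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16:31–41, 1964.

L. Devroye. Recursive estimation of the mode of a multivariate density. *Canadian Journal of Statistics*, 7(2):159–167, 1979.

P. M. Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. *Mathematical Programming*, 171:115–166, 2018.

D. Fonseca, M. Junca, and M. Avella. Mode estimation via Optimal Transport metric. Manuscript.

J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

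E. Parzen. On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33(3):1065–1076, 1962.

M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

J. P. Romano. On weak convergence and optimality of kernel density estimates of the mode. *Annals of Statistics*, 16(2):629–647, 1988.
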